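# Optimal Finite-Sample Identifiability in Electron Microscope Calibration via Mirror Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** An electron microscope can be calibrated by estimating its aberration state together with an unknown even map from aberrations to image features. Van Hulst, Heemels and Antunes showed that this problem is identifiable when the map lies in the span of $m$ basis functions and is observed without noise at every input. We determine how many observations are needed. General identification theorems require more than $m$. For locally supported, piecewise analytic bases such as splines, we show that $O(\sqrt m)$ inputs fixed in advance determine every state exactly, for almost every coefficient vector. For bases on a lattice this order is optimal, even with feedback. We then remove the basis and allow noise. For $\beta$-Hölder even maps of $n$ aberrations, with $\beta\ge1$ and a fixed aperiodicity margin, the minimax state error from $T$ fixed inputs at noise level $\sigma$ has order
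$$\min\big\{1,\ T^{-2\beta/n}+(\sigma/T)^{2\beta/(2\beta+n)}+\sigma/\sqrt T\big\}.$$
Without noise, this is the square of the rate at which the map itself can be recovered.

## I. Introduction

A scanning transmission electron microscope (STEM) must be recalibrated regularly, and each diagnostic image costs instrument time. The method of van Hulst, Heemels and Antunes [1] encodes each image as a few latent features. It then estimates the aberration state jointly with the map from aberrations to features, because a simulator predicts this map only approximately.

The difficulty is that a shift of the state can be absorbed into a shift of the map. The main theorem of [1] removes this ambiguity for even maps in the span of $m$ suitable basis functions. It assumes, however, that two models agree exactly at *all* inputs. It gives no number of observations, no choice of inputs and no error bound under noise.

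Existing finite-data results fall into two groups. The first counts parameters. Sontag [2] proved that $2D+1$ generic experiments suffice for an analytic model with $D$ parameters, and related results appear in [3], [4]. The recent theorem of Alberti et al. [5] covers general analytic model classes, with $2D+1$ measurements for all parameter values or $D+1$ for a given one. Here $D=m+n$, so these counts exceed $m$, as does essentially any count for recovering the whole model. The second group estimates the center of symmetry of a nonparametric signal, observed in white noise [6], [7] or on an equispaced grid [8]. These results are one-dimensional and do not optimize the inputs.

Calibration requires only the state, and we show that the state costs far fewer observations than the model. The idea comes from query complexity, where a hidden symmetry or shift among $N$ candidates can be detected with about $\sqrt N$ queries [9]–[12]. We borrow the baby-step giant-step construction of Shanks [13], used for hidden subgroups in [10], and the collision lower bound of Simon [9]. The new difficulty is that the state is continuous. A finite input set contains an exact mirror pair for only finitely many states, so approximate pairs must be used. Close pairs of design points play a similar role in variance estimation [14].

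We prove three results.

1. For local bases, $O(\sqrt m)$ fixed inputs identify the state exactly (Theorem 3). To our knowledge, this is the first bound for this problem below the number of model parameters.
2. For lattice bases, $\Omega(\sqrt m)$ observations are necessary, even with feedback and randomization (Theorem 6).
3. Without any basis, we find the minimax error of fixed inputs up to constant factors, for every sample size and noise level (Theorem 8).

Section II formulates the problem and Section III constructs the inputs. Sections IV and V treat exact and noisy observations, and Section VI discusses the scope of the results. The proofs are in the supplementary material at the end of the paper.

## II. Problem Formulation

Throughout, $|\cdot|$ is the maximum norm and $B_\tau=[-\tau,\tau]^n$. Cubes are axis-parallel, and closed unless stated otherwise.

### A. Observation Model

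As in [1], the aberration state obeys $x(t+1)=x(t)+u(t)$. Hence $x(t)=x_0+s(t)$, where $s(t)$ is the cumulative input, which we simply call the input. We choose units so that $x_0\in B_1$, and allow inputs in $B_R$ for a fixed $R\ge3$. The observations are
$$z(t)=f(x_0+s(t))+\nu(t),\qquad t=1,\dots,T. \tag{1}$$
The map $f$ is unknown and even, and the $\nu(t)$ are independent $\mathcal N(0,\sigma^2)$ variables with $\sigma\ge0$ known. We take $f$ to be scalar. With several latent features, the upper bounds apply to any one coordinate that meets their hypotheses.

In the basis representation, $f=\Phi^\top\theta$ with $\Phi=[\phi_1,\dots,\phi_m]^\top$, and the joint estimation problem is
$$\min_{\xi\in B_1,\ \theta'\in\mathbb R^m}\ \sum_{t=1}^T\big(z(t)-\Phi(\xi+s(t))^\top\theta'\big)^2 . \tag{2}$$

### B. Symmetry and Ambiguity

Write $F(s)=f(x_0+s)$. A candidate state $\xi$ predicts that $F$ is invariant under the mirror map $\rho_\xi s=-2\xi-s$. By evenness,
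$$F(s)-F(\rho_\xi s)=f(x+v)-f(x-v),\qquad x=\xi+s,\quad v=x_0-\xi. \tag{3}$$
The case of complete data is settled by the following folklore observation.

**Lemma 1.** *Let $f:\mathbb R^n\to\mathbb R$ be even. There is an even $f'$ with $f(x_0+s)=f'(\xi+s)$ for all $s$ if and only if $2(x_0-\xi)$ is a period of $f$.*

Indeed, $f'$ must equal $f(\cdot+v)$, which is even exactly when (3) vanishes identically.

Theorem 2 of [1] assumes evenness (C1) and three spectral conditions (C2)–(C4). It states that $\Phi(x_0+s)^\top\theta=\Phi(\xi+s)^\top\theta'$ for all $s$ forces $(\xi,\theta')=(x_0,\theta)$. Those conditions exclude periods and make the basis linearly independent, so the statement is a case of Lemma 1.

That theorem also concludes that (2) has a unique minimizer. This conclusion needs an assumption on the inputs.

**Example.** Let $n=1$ and $\phi_i(x)=x^{2i-2}e^{-x^2}$, which satisfies (C1)–(C4) for every $\theta\ne0$. Take any $T\le m$ distinct inputs. Unless $-2\xi$ is a sum of two inputs, the matrix $[\phi_i(\xi+s(t))]_{t,i}$ is a row-scaled Vandermonde matrix of rank $T$. All but finitely many states therefore fit the data exactly.

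### C. Approach

By (3), a candidate can be tested wherever we know $F$ on a small patch and on its mirror image. Since $N$ patches form about $N^2$ pairs, they can serve about $N^2$ regions of candidate states. We choose patches that achieve this, and we never estimate $f$ outside them.

## III. Mirror Designs

Fix a scale $w>0$ and an integer $a\ge1$ such that $\lambda:=a^2w\le1$. Define
$$\Gamma=aw\,\mathbb Z^n\ \cup\ \big(w\{0,\dots,a-1\}^n+\lambda\mathbb Z^n\big),\qquad \Omega=\Gamma+B_w .$$
Thus $\Gamma$ is a coarse lattice together with periodically repeated small blocks of a fine lattice.

For $0<h\le w$, a *cell* is a set $h(k+[0,1)^n)$ with $k\in\mathbb Z^n$. A cell is *sampled* if it lies in $B_R$ and meets $\Omega$. In particular, every point of $\Omega\cap B_{R-h}$ lies in a sampled cell. A *mirror design* places its inputs in the sampled cells.

**Lemma 2.** *There are at most $C(w/h)^n(w\lambda)^{-n/2}$ sampled cells, where $C=C(n,R)$. For every $\xi\in\mathbb R^n$ there is a translate $\Lambda_\xi$ of $\lambda\mathbb Z^n$ such that*
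$$p+B_{w/2}\subset\Omega\quad\text{and}\quad\rho_\xi(p+B_{w/2})\subset\Omega\qquad\text{for all }p\in\Lambda_\xi .$$

For $\lambda$ of constant order, the design has about $w^{-n/2}$ patches, whereas a full grid at the same resolution has $w^{-n}$.

## IV. Exact Identifiability from Finitely Many Observations

This section treats $\sigma=0$. We first give the upper bound and then show that it is optimal.

### A. Identifiability for Local Bases

We impose the following conditions, with constants $0<\Delta\le1/12$, $d\in\mathbb N$ and $0<\gamma\le1/2$.

- **(A1) Evenness.** Every $\phi_i:\mathbb R^n\to\mathbb R$ is even.
- **(A2) Locality.** Every $\phi_i$ vanishes outside $Q_i\cup(-Q_i)$ for a cube $Q_i$ of side $\Delta$. Every cube of side $\Delta$ meets at most $d$ of these $m$ sets.
- **(A3) Piecewise analyticity.** Let $\Sigma$ be the closed set of points at which $\Phi$ is not real analytic. The points within distance $\gamma\Delta$ of $\Sigma$ occupy at most a quarter of the volume of every cube of side $\Delta$.
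- **(A4) Separation.** If $x,y\in B_4$ and $\Phi(x)=\Phi(y)$, then $y=\pm x$.

Refining a spline basis decreases $\Delta$ and increases $m$, while $d$ and $\gamma$ stay fixed. Condition (A4) concerns only the basis, so $f$ itself may be far from injective.

**Theorem 3 (Global identifiability from $O(\sqrt m)$ observations).** *Assume (A1)–(A4). There are a Lebesgue null set $\Theta_0\subset\mathbb R^m$ and inputs $s(1),\dots,s(T)\in B_R$, with*
$$T\le C(n,R)\,\gamma^{-n}(n+d)\sqrt m,$$
*such that the following holds for all $\theta\notin\Theta_0$, all $\theta'\in\mathbb R^m$ and all $x_0,\xi\in B_1$. If*
$$\Phi(x_0+s(t))^\top\theta=\Phi(\xi+s(t))^\top\theta'\qquad\text{for }t=1,\dots,T, \tag{4}$$
*then $\xi=x_0$. In particular, every global minimizer of (2) has the true state.*

Once $x_0$ is known, the remaining problem is linear. If the basis is linearly independent on $x_0+B_R$, a second batch of $m$ inputs determines $\theta$. Problem (2) then has a unique minimizer after $m+O(\sqrt m)$ observations, and fewer than $m$ can never determine $\theta$.

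**Remark 4.** Locality cannot be dropped, since the example of Section II satisfies (A1), (A3) and (A4) and needs $T>m$. The exceptional set is also necessary. If $T<m$, then for every $x_0$ some $\theta\neq0$ produces only zero observations, which every state fits with $\theta'=0$.

### B. Optimality for Lattice Bases

Let $\psi$ be an even function that vanishes outside $B_{b/2}$, where $b\in\mathbb N$, and let $0<\delta\le1$. The associated *lattice basis* represents
$$f(x)=\sum_{|k|\le (R+1)/\delta+b/2}\theta_k\,\psi(x/\delta-k),\qquad \theta_{-k}=\theta_k, \tag{5}$$
with one basis function for each pair $\pm k\in\mathbb Z^n$. The sum includes every translate that meets the set $B_{R+1}$ of reachable states, and $m$ has order $\delta^{-n}$.

**Lemma 5.** *Let $\psi$ be the tensor-product centered cardinal B-spline of degree $b-1\ge1$, and let $b\delta\le1/12$. Then (A1)–(A4) hold with $\Delta=b\delta$, $d=(2b+1)^n$ and $\gamma=1/(8nb)$.*

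The case $b=2$ gives symmetric hat functions on a grid, the type of basis used for the prior mean in [1].

**Theorem 6 (Lower bound with feedback).** *Consider any lattice basis. Draw $\theta\sim\mathcal N(0,I_m)$ and, independently, draw $x_0$ uniformly from $\delta\mathbb Z^n\cap B_1$. Any procedure that uses $T\ge1$ noise-free observations with inputs in $B_R$ returns $x_0$ with probability at most $C(n,R,b)\,T^2/m$. The procedure may be randomized and may choose each input from the earlier observations.*

Inputs with the property in Theorem 3 give success probability one in this experiment. For splines of any fixed positive degree in any fixed dimension, the number of observations needed to identify the state is therefore $\Theta(\sqrt m)$.

## V. Basis-Free Estimation under Noise

We now drop the finite basis and allow $\sigma>0$.

### A. Model Class

Let $\beta\ge1$ and $q=\lceil\beta\rceil-1$. Given $L,\kappa,r>0$, let $\mathcal F$ be the class of even functions on $B_{R+1}$ with the following properties.

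- **(B1) Smoothness.** The function $f$ is $L$-Lipschitz and $q$ times continuously differentiable. Its derivatives of order $q$ satisfy $|\partial^\alpha f(x)-\partial^\alpha f(y)|\le L|x-y|^{\beta-q}$.
- **(B2) Aperiodicity margin.** For every $v\in B_2$ there is a cube of side $r$ in $B_{R-2}$ on which $|f(x+v)-f(x-v)|\ge\kappa|v|$.

Decreasing $r$ or $\kappa$ only enlarges $\mathcal F$. We assume $r\le1/2$ and $\kappa\le L/(8n(R+1))$.

Condition (B2) quantifies the criterion of Lemma 1 and excludes no regular aperiodic map.

**Lemma 7.** *Let $f:\mathbb R^n\to\mathbb R$ be locally Lipschitz and continuously differentiable outside a closed null set. If $f$ has no nonzero period, then (B2) holds for some $R$, $r$ and $\kappa$.*

These classes thus contain every model of this regularity that satisfies (C1)–(C4), whether or not its basis is local. They also contain every nonzero element of the reproducing kernel Hilbert space of the symmetrized squared exponential kernel in [1]. Such functions are smooth, even and square integrable, and hence have no nonzero period.

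### B. Minimax Error for Fixed Inputs

In the rest of this section and in its proofs, $c$ and $C$ denote positive constants that depend only on $n,R,\beta,L,\kappa,r$. Define
$$\mathcal E(T,\sigma)=\inf_{s(1),\dots,s(T)\in B_R}\ \inf_{\hat x_0}\ \sup_{x_0\in B_1,\ f\in\mathcal F}\mathbb E\,|\hat x_0-x_0|,$$
where the inputs are deterministic and $\hat x_0$ ranges over all estimators.

**Theorem 8 (Minimax state error).** *For all $T\ge1$ and $\sigma\ge0$,*
$$c\min\{1,\varepsilon_T\}\le\mathcal E(T,\sigma)\le C\min\{1,\varepsilon_T\},$$
*where*
$$\varepsilon_T=T^{-2\beta/n}+\Big(\frac\sigma T\Big)^{2\beta/(2\beta+n)}+\frac{\sigma}{\sqrt T}.$$
*A mirror design attains the upper bound. If every observation carries an additional arbitrary error of size at most $\eta$, the upper bound grows by at most $C\eta$.*

The last statement is a finite-sample form of the robustness to model error asserted in [1, Remark 3].

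**Remark 9.** The classical rates for recovering a $\beta$-Hölder function are $T^{-\beta/n}$ without noise and $T^{-\beta/(2\beta+n)}$ at fixed noise [15]. Theorem 8 squares both, subject to the parametric limit $\sigma/\sqrt T$. At fixed $\sigma>0$, that limit is reached if and only if $\beta\ge n/2$. The choice of inputs matters, since an equispaced grid on $B_R$ has worst-case error at least $cT^{-\beta/n}$. For three aberrations and a Lipschitz map, the optimal rate at fixed noise is $T^{-2/5}$, while a grid achieves at best $T^{-1/3}$.

### C. Input Selection with Feedback

The two dimension-dependent terms in $\varepsilon_T$ arise from fixing the inputs deterministically. A standard successive refinement argument replaces them by an exponentially small term.

**Proposition 10.** *If each input may depend on the earlier observations, the minimax error over $B_1\times\mathcal F$ lies between $c\min\{1,\sigma/\sqrt T\}$ and $C(\sigma/\sqrt T+e^{-cT})$.*

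This is consistent with Theorem 6. A random spline oscillates at scale $\delta$, so it does not remain in a fixed class $\mathcal F$ as $m$ grows.

## VI. Discussion

Evenness was used in [1] to make the state unique. It also allows a candidate state to be tested on a few pairs of patches, which explains both the square root in Theorem 3 and the squared rates in Theorem 8.

### A. Limitations and Future Work

Our constants are large and grow at least exponentially with $n$, so the bounds do not explain the roughly twenty images that sufficed in the experiments of [1]. Theorem 3 concerns uniqueness and does not imply that expectation maximization finds the minimizer. We have not determined the minimax error for $\beta<1$ or for randomized inputs without feedback. We also do not claim that the exponential term in Proposition 10 is sharp.

### B. Applicability Beyond STEM

The only physical assumptions are that the inputs act additively on the state and that the response is even about the calibrated setting. The results apply to any instrument with these properties whose response meets the stated regularity conditions.

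### C. Conclusion

Identifying the calibration state does not require identifying the model. For spline models with $m$ coefficients, $\Theta(\sqrt m)$ exact observations are necessary and sufficient. For Hölder models, mirror designs attain the optimal error of fixed inputs at every noise level.

## Supplementary Material

### A. Proof of Lemma 2

Since $aw\le\lambda\le1$, the two parts of $\Gamma$ have at most $C(aw)^{-n}$ and $Ca^n\lambda^{-n}$ points in $B_{R+1}$. Both numbers equal $C(w\lambda)^{-n/2}$. Every sampled cell meets $y+B_w$ for one of these points $y$, and each such cube meets at most $C(w/h)^n$ cells. This proves the count.

Given $\xi$, choose $j\in\mathbb Z^n$ with $|wj+2\xi|\le w/2$. Write $j=ak+k'$ with $k\in\mathbb Z^n$ and $k'\in\{0,\dots,a-1\}^n$, and set $\Lambda_\xi=awk+\lambda\mathbb Z^n$. For $p\in\Lambda_\xi$ we have
$$p\in aw\mathbb Z^n\subset\Gamma,\qquad wj-p\in wk'+\lambda\mathbb Z^n\subset\Gamma .$$
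Since $|\rho_\xi p-(wj-p)|\le w/2$, both inclusions follow. ∎

### B. Proof of Theorem 3

We apply Sontag's dimension count [2] inside each cell. The following form of it is known (see also [3], [5]), and we include a proof for completeness.

**Lemma 11.** *Let $P\subset\mathbb R^D$ be open, let $V\subset\mathbb R^n$ be open and connected, and let $H:P\times V\to\mathbb R$ be analytic. For almost every $(s_0,\dots,s_D)\in V^{D+1}$, each $\pi\in P$ with $H(\pi,s_i)=0$ for all $i$ satisfies $H(\pi,\cdot)\equiv0$.*

*Proof.* If $H(\pi,\cdot)\not\equiv0$ vanishes at $s_i$, it does so to finite order. There is then a multi-index $\alpha_i$ with
$$\partial_s^{\alpha_i}H(\pi,s_i)=0,\qquad\nabla_s\partial_s^{\alpha_i}H(\pi,s_i)\ne0 .$$
For fixed $\alpha_0,\dots,\alpha_D$, these conditions define a submanifold of $P\times V^{D+1}$ of codimension $D+1$. Its dimension is $n(D+1)-1$, so its projection to $V^{D+1}$ is null. There are countably many choices of multi-indices. ∎

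*Step 1: the inputs.* Use the mirror design with
$$w=\Delta,\qquad a=\lfloor(3\Delta)^{-1/2}\rfloor\ge2,\qquad h=\gamma\Delta .$$
Then $1/12\le\lambda\le1/3$ and $\lambda\ge4\Delta$. Place $2(n+d)+1$ independent uniform inputs in the interior of each sampled cell. By Lemma 2,
$$T\le C\gamma^{-n}(n+d)\Delta^{-n/2}.$$
By (A4), $\Phi$ vanishes at no more than two points of $B_4$. Comparing volumes in (A2) gives $2m\Delta^n\ge8^n$. Hence $\Delta^{-n/2}\le\sqrt m$, which is the required count.

With probability one, the inputs have the following property, simultaneously for all $x_0,\xi,\theta,\theta'$.

**(P)** Let $K$ be the closure of a sampled cell, and suppose that $x_0+K$ and $\xi+K$ avoid $\Sigma$. If (4) holds, then $\Phi(x_0+s)^\top\theta=\Phi(\xi+s)^\top\theta'$ for all $s\in K$.

To see this, choose open cubes $U\ni x_0$ and $U'\ni\xi$ with rational vertices. Take them so small that each of $U+K$ and $U'+K$ avoids $\Sigma$ and lies in a cube of side $\Delta$. By (A2), at most $d$ basis functions are nonzero on each of these sets.

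The difference of the two models is therefore an analytic function of $s\in\operatorname{int}K$ and of at most $2(n+d)$ parameters. Apply Lemma 11 to each of the countably many admissible triples $(K,U,U')$, and extend the equality to $K$ by continuity. We fix inputs that satisfy (P).

*Step 2: the exceptional set.* Fix $y_1,\dots,y_{n+1}\in\mathbb Q^n$. Let $W$ be the open set of $v\in\mathbb R^n$ such that no point $y_i-2v$ lies in $\Sigma$ and the vectors
$$\Phi(y_i)-\Phi(y_i-2v),\qquad i=1,\dots,n+1,$$
are linearly independent.

Consider the pairs $(v,\theta)\in W\times\mathbb R^m$ with $\theta$ orthogonal to all these vectors. The $n+1$ defining equations are analytic and have independent $\theta$-gradients. The pairs thus form a manifold of dimension $n+m-(n+1)=m-1$, whose projection to $\mathbb R^m$ is null. Let $\Theta_0$ be the union of these projections over all rational tuples. It is a null set.

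*Step 3: a wrong state yields many equations.* Suppose that (4) holds with $v=x_0-\xi\ne0$. We show that $\theta\in\Theta_0$. Put
$$F(s)=\Phi(x_0+s)^\top\theta,\qquad F'(s)=\Phi(\xi+s)^\top\theta' .$$
By (A1), $F'\circ\rho_\xi=F'$ and $\Sigma=-\Sigma$.

Since $\lambda\le1/3$, at least $6^n$ points $p\in\Lambda_\xi$ satisfy $\xi+p\in B_1$. Fix such a $p$. Call $s\in p+B_{\Delta/2}$ bad if one of the three points
$$x_0+s,\qquad \xi+s,\qquad x_0+\rho_\xi s$$
is within distance $h$ of $\Sigma$. By (A3), the bad points form a closed set that occupies at most three quarters of the cube. We can therefore choose $s_p$ in the cube, not bad, with $y_p:=x_0+s_p\in\mathbb Q^n$. The point $\xi+\rho_\xi s_p=-(\xi+s_p)$ is then also at distance more than $h$ from $\Sigma$.

By Lemma 2, both $s_p$ and $\rho_\xi s_p$ lie in $\Omega\cap B_{2+\Delta/2}$, so their cells are sampled. These cells have diameter $h$, so (P) applies to both. It gives
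$$F(s_p)=F'(s_p)=F'(\rho_\xi s_p)=F(\rho_\xi s_p).$$
Now $x_0+\rho_\xi s_p=-(y_p-2v)$. Hence $y_p-2v\notin\Sigma$, and $\theta$ is orthogonal to
$$A_p:=\Phi(y_p)-\Phi(y_p-2v).$$

*Step 4: at least $n+1$ equations are independent.* Distinct points $y_p$ are at distance at least $\lambda-\Delta>\Delta$. Both $y_p$ and $y_p-2v$ lie in $B_4$, so by (A4), $A_p=0$ only if $y_p=v$. The matrix $A$ with columns $A_p$ thus has at least $6^n-1$ nonzero columns.

By (A2), each $\phi_i$ is nonzero at no more than two of the points $y_p$ and two of the points $y_p-2v$. Each row of $A$ therefore has at most four nonzero entries. Choose $\operatorname{rank}A$ rows that span the row space. Every nonzero column has a nonzero entry in one of them, so
$$4\operatorname{rank}A\ge6^n-1>4n .$$
Some $n+1$ columns are thus independent, and $\theta\in\Theta_0$ by Step 2.

Finally, the true pair has zero cost in (2), so every global minimizer satisfies (4). ∎

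### C. Proof of Lemma 5

Conditions (A1) and (A2) follow from the evenness and support of $\psi$. The set $\Sigma$ lies in $n$ families of parallel knot hyperplanes with spacing $\delta$. In a cube of side $b\delta$, the $\gamma\Delta$-neighborhood of one family has relative volume $2\gamma b=1/(4n)$. This gives (A3).

For $x\in B_4$, the vector $\Phi(x)$ determines the sums
$$S_{ij}=\sum_{k\in\mathbb Z^n}k_ik_j\,\psi(x/\delta-k),$$
because $k_ik_j$ is even in $k$. B-splines reproduce affine functions, so $S_{ij}=x_ix_j/\delta^2$ for $i\ne j$. If $b\ge3$, then $S_{ii}=x_i^2/\delta^2+b/12$. If $b=2$, then $S_{ii}$ is the piecewise linear interpolant of $x_i^2/\delta^2$ at the knots. In both cases $S_{ii}$ is a strictly increasing function of $|x_i|$. Hence $\Phi(x)$ determines $xx^\top$, which gives (A4). ∎

### D. Proof of Theorem 6

We adapt the collision argument of [9]. Write $x_0=\delta j$, where $j$ is uniform on a set $J$ of at least $\delta^{-n}$ points. By (5), the observation at input $s$ is
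$$\sum_{k:\ |s/\delta-k|\le b/2}\theta_{k+j}\,\psi(s/\delta-k).$$
It uses at most $(b+1)^n$ indices $k$, and these depend only on $s$.

Consider an auxiliary run of the procedure in which each $\theta_{k+j}$ is replaced by $\zeta_k$, where the $\zeta_k$ are independent standard normal variables, independent of $j$. Let $I$ be the set of indices used in this run. Then $\#I\le T':=(b+1)^nT$, and both $I$ and the output are independent of $j$.

Given $j$, distinct indices $k,k'$ refer to the same coordinate of $\theta$ exactly when $k+k'=-2j$. Reveal the indices of the auxiliary run one at a time. Whenever $k$ refers to a coordinate of $\theta$ that has not yet been assigned, assign it the value $\zeta_k$. At the end, fill the remaining coordinates with fresh standard normal variables. Every assignment uses a previously unrevealed variable, so $\theta\sim\mathcal N(0,I_m)$ given $j$.

With this $\theta$ and the same internal randomness, the true and auxiliary runs coincide unless $-2j$ is a sum of two distinct elements of $I$. That event has probability at most $\binom{T'}2/\#J$. The auxiliary output is correct with probability at most $1/\#J$. The true success probability is therefore at most
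$$\frac{1+\binom{T'}{2}}{\#J}\le(b+1)^{2n}T^2\delta^n\le C(n,R,b)\,\frac{T^2}m .\qquad∎$$

### E. Proof of Lemma 7

Let $|e|=1$. If $\partial_ef$ vanished almost everywhere, the locally Lipschitz function $f$ would be constant in direction $e$, and hence periodic. So $\partial_ef\neq0$ at some point near which $f$ is continuously differentiable.

By continuity and compactness of the unit sphere, there are $\tau\in(0,1)$ and finitely many cubes with the following property. For every unit vector $e$, one of these cubes $Q$ is such that $f$ is continuously differentiable and $|\partial_ef|\ge\tau$ on $Q+B_\tau$. For $0<|v|\le\tau$ and $e=v/|v|$, the mean value theorem gives $|f(x+v)-f(x-v)|\ge2\tau|v|$ on $Q$.

For $\tau\le|v|\le2$, some $x$ satisfies $f(x+v)\ne f(x-v)$. This difference stays bounded away from zero on a cube around $x$ and a neighborhood of $v$. Finitely many such neighborhoods cover this compact range of $v$.

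Altogether we have used finitely many cubes and positive lower bounds. Hence (B2) holds for $R$ large and $r,\kappa$ small. ∎

### F. Proof of the Upper Bound in Theorem 8

Fix $0<\varepsilon\le(r/2)^\beta$. We construct an estimator with expected error at most $C(\varepsilon+\eta)$.

*Step 1: the inputs.* Set $w=h=\varepsilon^{1/\beta}$ and $\lambda_*=\min\{r/2,(\varepsilon/\sigma)^{2/n}\}$, with $\lambda_*=r/2$ if $\sigma=0$. Choose $a$ and a repetition count $M$ as follows.

- If $\lambda_*\ge h$, take $a=\lfloor(\lambda_*/h)^{1/2}\rfloor$ and $M=1$. Then $\lambda_*/4\le\lambda\le\lambda_*$.
- If $\lambda_*<h$, then $\sigma^2h^n>\varepsilon^2$. Take $a=1$ and $M=\lceil\sigma^2h^n/\varepsilon^2\rceil$.

In both cases,
$$h\le\lambda\le r/2,\qquad\sigma^2\lambda^n/M\le\varepsilon^2. \tag{6}$$
In each sampled cell, take a tensor grid with $q+1$ equispaced interior nodes per axis, and observe every node $M$ times. By Lemma 2, the number of observations is at most
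$$CM(h\lambda)^{-n/2}\le C\big(\varepsilon^{-n/(2\beta)}+\sigma\varepsilon^{-1-n/(2\beta)}+\sigma^2\varepsilon^{-2}\big). \tag{7}$$

On each sampled cell, let $\hat F$ be the tensor-product polynomial interpolant of the averaged observations. The interpolation reproduces the Taylor polynomial of degree $q$, and its Lebesgue constant depends only on $n$ and $q$. By (B1), $\hat F(s)-F(s)$ is the sum of a term bounded by $C(\varepsilon+\eta)$ and a centered Gaussian term of variance at most $C\sigma^2/M$. The Gaussian terms of different cells are independent.

*Step 2: the test statistic.* Let $\mathcal Q$ consist of the cubes $\frac r2(k+[0,1]^n)$, $k\in\mathbb Z^n$, that lie in $B_{R-2}$. There are at most $C$ of them, and every cube of side $r$ in $B_{R-2}$ contains one. For $\xi\in B_1$ and $Q\in\mathcal Q$, put
$$P_{\xi,Q}=\{p\in\Lambda_\xi:\ \xi+p\in Q\}.$$
By (6), this set has at least $(r/(4\lambda))^n$ points. These points and their mirror images lie in $\Omega\cap B_{R-1}$, and hence in sampled cells. Define
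$$\hat D(\xi)=\max_{Q\in\mathcal Q}\ \Big|\frac1{\#P_{\xi,Q}}\sum_{p\in P_{\xi,Q}}\big(\hat F(p)-\hat F(\rho_\xi p)\big)\Big|,$$
and define $D(\xi)$ in the same way with $F$ in place of $\hat F$.

For $v\neq0$, the continuous function $f(x+v)-f(x-v)$ has constant sign on the cube in (B2). Hence (3), (B1) and (B2) give
$$\kappa|\xi-x_0|\le D(\xi)\le2L|\xi-x_0|. \tag{8}$$

Since $\lambda\ge h$, the points of $P_{\xi,Q}$ lie in distinct cells, and so do their mirror images. The Gaussian part of each average is thus a difference of two averages of independent terms. By (6), its variance is at most $C\sigma^2\lambda^n/M\le C\varepsilon^2$. Let $Z(\xi)$ be the largest absolute value of these Gaussian parts over $Q\in\mathcal Q$. Then
$$|\hat D(\xi)-D(\xi)|\le C(\varepsilon+\eta)+Z(\xi), \tag{9}$$
and the Gaussian tail bound gives
$$\mathbb E\,(Z(\xi)-\tau)_+\le C\varepsilon\, e^{-c\tau^2/\varepsilon^2}\qquad\text{for all }\tau\ge0. \tag{10}$$

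*Step 3: the estimator.* Let $\hat x_0$ minimize $\hat D$ over $\Xi=\varepsilon\mathbb Z^n\cap B_1$. Choose $\xi_0\in\Xi$ with $|\xi_0-x_0|\le\varepsilon$. From (8), (9) and $\hat D(\hat x_0)\le\hat D(\xi_0)$,
$$\kappa|\hat x_0-x_0|\le C(\varepsilon+\eta)+Z(\xi_0)+Z(\hat x_0).$$
Subtracting half of the left side from both sides yields
$$\frac\kappa2|\hat x_0-x_0|\le C(\varepsilon+\eta)+Z(\xi_0)+\sum_{\xi\in\Xi}\Big(Z(\xi)-\frac\kappa2|\xi-x_0|\Big)_+ .$$
By (10), $\mathbb EZ(\xi_0)\le C\varepsilon$, and the sum has expectation at most
$$C\varepsilon\sum_{k\in\mathbb Z^n}e^{-c|k-x_0/\varepsilon|^2}\le C\varepsilon .$$
Hence $\mathbb E|\hat x_0-x_0|\le C(\varepsilon+\eta)$.

*Step 4: the budget.* Take $\varepsilon=C_1\varepsilon_T$ with $C_1\ge1$. Each of the three terms in parentheses in (7) is at most $C_1^{-\min\{1,n/(2\beta)\}}T$. For a large constant $C_1$, the design uses at most $T$ observations. If this $\varepsilon$ exceeds $(r/2)^\beta$, then $\varepsilon_T\ge c$ and the estimate $\hat x_0=0$ suffices. ∎

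### G. Proof of the Lower Bound in Theorem 8

Fix any inputs and any $h\in(0,1]$. We construct two models whose states differ by order $h^\beta$ and whose observation means differ at few inputs.

*Step 1: a state with few mirror pairs.* For $\xi\in B_{1/2}$, let
$$I(\xi)=\{t:\ |2\xi+s(t)+s(t')|\le h\ \text{for some }t'\},$$
where $t'=t$ is allowed. Each pair $(t,t')$ satisfies the inequality on a set of $\xi$ of volume $h^n$. Since $B_{1/2}$ has volume one, some $\xi$ satisfies
$$\#I(\xi)\le\min\{T,\ T^2h^n\}.$$
Fix this $\xi$, and write $I=I(\xi)$ and $y_t=\xi+s(t)$.

Take a fixed smooth probability density supported in $B_{1/2}$ and rescale it to $B_{h/2}$. Let $\chi$ be its convolution with the indicator of $\bigcup_{t\notin I}(y_t+B_{h/2})$. Then $0\le\chi\le1$, and the derivatives of $\chi$ of order $j\le q+1$ are bounded by $Ch^{-j}$. Moreover,
$$\chi(y_t)=1\quad(t\notin I),\qquad\chi(-y_{t'})=0\quad(\text{all }t'). \tag{11}$$
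The second identity holds because $|y_t+y_{t'}|>h$ whenever $t\notin I$.

*Step 2: two admissible models.* Let $f_0(x)=\kappa\sum_ix_i^2$. Since $L\ge8n(R+1)\kappa$, it satisfies (B1) with constant $L/2$. Also $f_0(x+v)-f_0(x-v)=4\kappa x^\top v$. This is at least $2\kappa|v|$ on the cube where each $x_i$ has the sign of $v_i$ and $1/2\le|x_i|\le1$, taking either sign if $v_i=0$. So $f_0$ satisfies (B2) with margin $2\kappa$. Consequently, $f_0+g\in\mathcal F$ for every even $g$ that satisfies (B1) with constant $\kappa/2$.

For a small constant $c_0\le1/2$, set $v_0=(c_0h^\beta,0,\dots,0)$ and
$$G(x)=f_0(x+v_0)-f_0(x),\qquad g(x)=\chi(x)G(x)+\chi(-x)G(-x).$$
The function $g$ is even, and $G$ is affine with coefficients bounded by $Cc_0h^\beta$. On $B_{R+1}$, the derivatives of $g$ of order $j\le q+1$ are thus bounded by $Cc_0h^{\beta-j}$. Since $\beta\ge1$, the function $g$ is $Cc_0$-Lipschitz. Its derivatives of order $q$ satisfy
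$$|\partial^\alpha g(x)-\partial^\alpha g(y)|\le Cc_0h^{\beta-q}\min\{1,|x-y|/h\}\le Cc_0|x-y|^{\beta-q}.$$
For small $c_0$, both $(\xi+v_0,f_0)$ and $(\xi,f_0+g)$ therefore belong to $B_1\times\mathcal F$.

*Step 3: the two models are hard to distinguish.* By (11), their means at time $t$ differ by $(1-\chi(y_t))G(y_t)$, which vanishes for $t\notin I$. The squared Euclidean distance between the two mean vectors is at most
$$Cc_0^2h^{2\beta}\,\#I. \tag{12}$$

For $h=\frac12T^{-2/n}$ we have $\#I<1$, so the two laws are identical. If $\sigma>0$, we may also take
$$h=\min\{1,(\sigma/T)^{2/(2\beta+n)}\}\qquad\text{or}\qquad h=\min\{1,(\sigma/\sqrt T)^{1/\beta}\}.$$
Use $\#I\le T^2h^n$ for the first choice and $\#I\le T$ for the second. In both cases, (12) is at most $\sigma^2$ for small $c_0$. By Pinsker's inequality, the two laws are then within total variation distance $1/2$.

For two laws at total variation distance $\mathrm{TV}$, the triangle inequality shows that the expected errors of any estimator sum to at least $|v_0|(1-\mathrm{TV})$. This is Le Cam's two-point bound [16]. The worst-case error is therefore at least $c_0h^\beta/4$ for each of the choices of $h$. The largest of these bounds is at least $c\min\{1,\varepsilon_T\}$. ∎

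For the claim about grids in Remark 9, suppose that the inputs lie in a translate of $\delta\mathbb Z^n$ with $\delta\le1$. Choose $\xi\in B_{1/2}$ so that the first coordinate of every $2\xi+s(t)+s(t')$ lies in $\delta/2+\delta\mathbb Z$. Then $I(\xi)$ is empty for $h=\delta/4$, and Steps 2 and 3 give an error of at least $c\delta^\beta$. An equispaced grid on $B_R$ lies in such a lattice with $\delta$ of order $T^{-1/n}$.

### H. Proof of Proposition 10

For the lower bound, compare $(0,f_0)$ and $(v,f_0)$ with $|v|=\min\{1,\sigma/(L\sqrt T)\}$ and $\sigma>0$. The means differ by at most $L|v|$ at every input. By the chain rule, the Kullback–Leibler divergence is at most $1/2$ for any feedback strategy. The two-point bound gives an error of at least $|v|/4$.

For the upper bound, start from $\xi_0=0$ and run stages $k=0,\dots,N-1$. Let $Y=r\mathbb Z^n\cap B_{R-2}$, which meets every cube in (B2). At stage $k$, choose a $\kappa2^{-k}/(8L)$-net of $B_1\cap(\xi_k+B_{2^{-k}})$ with at most $C$ points. For each net point $\xi$ and each $y\in Y$, estimate $F(y-\xi)-F(-y-\xi)$ by averaging
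$$M_k=1+\lceil C_1\sigma^24^k(N-k)\rceil$$
repeated observations at each of the two inputs. Let $\xi_{k+1}$ be the net point whose largest absolute estimate is smallest.

Without noise, this statistic satisfies (8). Say that stage $k$ fails if some estimate has error above $\kappa2^{-k}/8$. For a large constant $C_1$, the Gaussian tail bound shows that this has probability at most $4^{k-N}$. If the stage does not fail and $|\xi_k-x_0|\le2^{-k}$, then
$$\kappa|\xi_{k+1}-x_0|\le2L\cdot\frac{\kappa2^{-k}}{8L}+2\cdot\frac{\kappa2^{-k}}8=\kappa2^{-k-1}.$$

Stage $j$ moves the estimate by at most $2^{-j}$. If the first failure occurs at stage $k$, the final error is thus at most $3\cdot2^{-k}$. Hence
$$\mathbb E|\xi_N-x_0|\le2^{-N}+3\sum_{k<N}2^{-k}4^{k-N}\le4\cdot2^{-N}.$$
The procedure uses at most $C(N+\sigma^24^N)$ observations. Take the largest $N$ for which this bound is at most $T$, or $N=0$ if there is none. Then $2^{-N}\le C(\sigma/\sqrt T+e^{-cT})$. ∎
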